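# AN ELEMENTARY PROOF OF THE ISII–TAGA MINIMAX THEOREM FOR TWO POPULATIONS WITH GIVEN MEANS AND NON-DEGENERATE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**1.** For $i=1,2$, let $\mathcal F_i$ consist of the distributions on $R^p$ with a given mean $\mu_i$ and a given positive definite covariance matrix $\Sigma_i$, and put $\mathcal F=\mathcal F_1\times\mathcal F_2$. With probability $\pi_i$ an observation $x$ is drawn from an unknown $F_i\in\mathcal F_i$. Here $\pi_1+\pi_2=1$, and the populations are numbered so that $0<\pi_1\le\pi_2$. A rule $\phi=(\phi_1,\phi_2)$ is a pair of non-negative Borel functions with sum 1, and it assigns $x$ to population $i$ with probability $\phi_i(x)$. Write $\Phi$ for the set of rules. Against $F=(F_1,F_2)$, the rule $\phi$ errs with probability

$$e(\phi,F)=\pi_1\int\phi_2\,dF_1+\pi_2\int\phi_1\,dF_2. \tag{1.1}$$

A pair $(\phi^*,F^*)$ is a saddle point if $e(\phi^*,F)\le e(\phi^*,F^*)\le e(\phi,F^*)$ for all $\phi\in\Phi$ and $F\in\mathcal F$.

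Isii and Taga [4], [5] determined the value of this game and, when the means are far enough apart, an explicit saddle point. This note gives a short proof of their theorem as stated in [4], including the lemma that defines its constants. Along an explicit curve from $\mu_1$ to $\mu_2$, the value is shown to lie between two simple functions, and the saddle point is read off where these functions cross. The tools are the Cauchy–Schwarz inequality and the intermediate value theorem. No result from the references is assumed.

**2.** The three statements of this section are due to Isii and Taga. Put

$$d=\mu_1-\mu_2,\qquad D=d'\Sigma_2^{-1}d,\qquad \sigma_i(x)=\sqrt{x'\Sigma_ix}.$$

**Lemma** *Let $\pi_2/\pi_1<1+D$. For $x\ne0$, the equation*

$$\sigma_1(x)\sqrt{\pi_1t-1}+\sigma_2(x)\sqrt{\pi_2t-1}=x'd \tag{2.1}$$

*has a root $t\ge1/\pi_1$ exactly when $x'd/\sigma_2(x)\ge\sqrt{\pi_2/\pi_1-1}$, and the root $t(x)$ is then unique. The function $t(x)$ has a greatest value $t_0>1/\pi_1$, and its maximizers are the positive multiples of a single vector $b$.*

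In my copy of [4], the condition on $x$ lacks the square root. This is a misprint: for $\pi_2/\pi_1=5$ and $D=9$, no vector would satisfy it. We abbreviate $s_i=\sqrt{\pi_it_0-1}$.

**Theorem 1** (i) *If $\pi_2/\pi_1<1+D$, then*

$$\max_{F\in\mathcal F}\inf_{\phi\in\Phi}e(\phi,F)=\min_{\phi\in\Phi}\sup_{F\in\mathcal F}e(\phi,F)=\frac1{t_0}. \tag{2.2}$$

*More precisely, for $i=1,2$ define*

$$m_0=\mu_1-\frac{s_1\Sigma_1b}{\sigma_1(b)},\qquad m_i=\mu_i-\frac{(-1)^i\Sigma_ib}{s_i\sigma_i(b)},\qquad \Gamma_i=\frac{\pi_it_0}{s_i^2}\Big(\Sigma_i-\frac{\Sigma_ibb'\Sigma_i}{\sigma_i(b)^2}\Big),$$

$$g_i(x)=c_i\{b'(x-m_i)\}^2,\qquad \frac1{c_i}=\frac{\pi_i\sigma_i(b)}{s_i}\Big(\frac{\pi_1\sigma_1(b)}{s_1}+\frac{\pi_2\sigma_2(b)}{s_2}\Big)t_0^2 .$$

*There exist rules $\phi^*$ with $\phi^*_{3-i}\le g_i$ $(i=1,2)$, and distributions $G_i$ with mean $m_i$ and covariance matrix $\Gamma_i$. Every choice of these gives a saddle point $(\phi^*,F^*)$, where*

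$$F_i^*=\frac1{\pi_it_0}\,\delta_{m_0}+\Big(1-\frac1{\pi_it_0}\Big)G_i \tag{2.3}$$

*and $\delta_m$ denotes the unit mass at $m$.*

(ii) *If $\pi_2/\pi_1\ge1+D$, then*

$$\sup_{F\in\mathcal F}\inf_{\phi\in\Phi}e(\phi,F)=\min_{\phi\in\Phi}\sup_{F\in\mathcal F}e(\phi,F)=\pi_1, \tag{2.4}$$

*and the rule $\phi_1^*\equiv0$ attains the minimum. The supremum on the left need not be attained, so there need not be a saddle point.*

The companion theorem concerns non-randomized linear rules. For $\beta\ne0$, let $\Phi_\beta$ consist of the rules whose $\phi_1$ is the indicator of $\{\beta'x\ge c\}$ or of $\{\beta'x>c\}$ for some real $c$. Let $\Phi_0$ be the union of the $\Phi_\beta$.

**Theorem 2** (i) *If $\pi_2/\pi_1<1+D$, then*

$$\sup_{F\in\mathcal F}\inf_{\phi\in\Phi_b}e(\phi,F)=\sup_{F\in\mathcal F}\inf_{\phi\in\Phi_0}e(\phi,F)=\frac1{t_0}<\inf_{\phi\in\Phi_0}\sup_{F\in\mathcal F}e(\phi,F).$$

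(ii) *If $\pi_2/\pi_1\ge1+D$, then*

$$\sup_{F\in\mathcal F}\inf_{\phi\in\Phi_0}e(\phi,F)=\inf_{\phi\in\Phi_0}\sup_{F\in\mathcal F}e(\phi,F)=\pi_1 .$$

This is slightly sharper than the wording of [4], which asserts the inequality in (i) only "in general" and omits the boundary case from (ii). For $p=1$ and equal priors, the maximal Bayes error was found earlier by Chernoff [2].

**3.** We prove the lemma and Theorem 1 together. For a point $m\in R^p$ put

$$u_i=\mu_i-m,\qquad r_i=u_i'\Sigma_i^{-1}u_i,\qquad w_i(m)=\frac{\pi_i}{1+r_i}.$$

In Steps 1 and 2 the symbols $m_i,\Gamma_i,g_i$ are defined afresh for a variable $m$. Step 3 shows that they become those of Theorem 1 at the right point.

*Step 1. A lower bound.* Let $m\ne\mu_1,\mu_2$, and set

$$m_i=\mu_i+\frac{u_i}{r_i},\qquad \Gamma_i=\frac{1+r_i}{r_i}\Big(\Sigma_i-\frac{u_iu_i'}{r_i}\Big).$$

By Cauchy–Schwarz, $(x'u_i)^2\le r_i\,x'\Sigma_ix$, so $\Gamma_i$ is positive semidefinite. Let $G_i$ be any distribution with mean $m_i$ and covariance matrix $\Gamma_i$ (a degenerate normal one will do), and put

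$$F_i^m=\frac{\delta_m+r_iG_i}{1+r_i}.$$

The first and second moments of $F_i^m$ about $\mu_i$ are

$$\frac{-u_i+u_i}{1+r_i}=0,\qquad \frac{u_iu_i'+r_i\Gamma_i+u_iu_i'/r_i}{1+r_i}=\Sigma_i,$$

so $F_i^m\in\mathcal F_i$. Since $\pi_iF_i^m\ge w_i(m)\delta_m$, every rule $\phi$ satisfies

$$e(\phi,F^m)\ge w_1(m)\phi_2(m)+w_2(m)\phi_1(m)\ge\min_iw_i(m). \tag{3.1}$$

*Step 2. An upper bound.* Suppose $d\ne0$. For $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$, take

$$\beta=(\theta_1\Sigma_1+\theta_2\Sigma_2)^{-1}d,\qquad m=\mu_1-\theta_1\Sigma_1\beta=\mu_2+\theta_2\Sigma_2\beta. \tag{3.2}$$

For this $m$ we have

$$u_i=-(-1)^i\theta_i\Sigma_i\beta,\qquad r_i=\theta_i^2\sigma_i(\beta)^2>0,\qquad\text{and hence}\qquad\Gamma_i\beta=0. \tag{3.3}$$

Thus $y=\beta'(x-m)$ has variance zero under $G_i$. It is therefore $G_i$-almost surely equal to its mean, which is

$$\beta'(m_i-m)=\frac{1+r_i}{r_i}\,\beta'u_i=-(-1)^ia_i,\qquad\text{where } a_i=\frac{1+r_i}{\theta_i}.$$

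Define

$$g_1=\frac{(y-a_1)^2}{a_1(a_1+a_2)},\qquad g_2=\frac{(y+a_2)^2}{a_2(a_1+a_2)},\qquad\text{so that}\qquad g_1+g_2=1+\frac{y^2}{a_1a_2}. \tag{3.4}$$

Since $g_1+g_2\ge1$, there are rules $\phi^*$ with $\phi_2^*\le g_1$ and $\phi_1^*\le g_2$, for example $\phi_1^*=\min(1,g_2)$.

Being quadratic in $x$, the function $g_i$ has the same integral under every member of $\mathcal F_i$. We evaluate it under $F_i^m$, where $G_i$ contributes nothing. For any such $\phi^*$ and every $F\in\mathcal F$, this gives

$$e(\phi^*,F)\le\sum_i\pi_i\int g_i\,dF_i=\sum_iw_i(m)g_i(m)\le\max_iw_i(m), \tag{3.5}$$

because $g_1(m)+g_2(m)=1$.

*Step 3. The lemma and case* (i). Let $\pi_2/\pi_1<1+D$, which forces $d\ne0$. As $\theta_1$ runs over $[0,1]$, the point $m$ of (3.2) moves continuously from $\mu_1$ to $\mu_2$. At the two ends,

$$w_1(\mu_1)=\pi_1>\frac{\pi_2}{1+D}=w_2(\mu_1),\qquad w_1(\mu_2)<\pi_1\le\pi_2=w_2(\mu_2).$$

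So we may fix $\theta_1\in(0,1)$ at which $w_1(m)$ and $w_2(m)$ have a common value $1/\tau$. By (3.1) and (3.5),

$$e(\phi^*,F)\le\frac1\tau\le e(\phi,F^m)\qquad\text{for all }\phi\in\Phi,\ F\in\mathcal F .$$

Hence $(\phi^*,F^m)$ is a saddle point, and the value is $1/\tau$.

We now identify the constants. From $1+r_i=\pi_i\tau$ and (3.3) we get $\tau>1/\pi_1$ and $\theta_i\sigma_i(\beta)=\sqrt{\pi_i\tau-1}$. For $x\neq0$, denote the left side of (2.1) by $L_x(t)$. On $t\ge1/\pi_1$ it increases strictly and continuously from $\sigma_2(x)\sqrt{\pi_2/\pi_1-1}$ to infinity, which proves the first assertion of the lemma. By (3.2) and Cauchy–Schwarz,

$$x'd=\sum_i\theta_i\,x'\Sigma_i\beta\le\sum_i\theta_i\,\sigma_i(x)\sigma_i(\beta)=L_x(\tau),$$

with equality exactly when $x$ is a positive multiple of $\beta$. So $t(x)=\tau$ for these $x$, and $t(x)<\tau$ wherever else it is defined. This proves the lemma, with $t_0=\tau$ and $b=\beta$.

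The formulas of Theorem 1 do not change when $b$ is multiplied by a positive number. With $b=\beta$ we have

$$r_i=s_i^2,\qquad u_i=-(-1)^i\,\frac{s_i\Sigma_ib}{\sigma_i(b)},\qquad a_i=\frac{\pi_it_0\,\sigma_i(b)}{s_i}.$$

Thus $m=m_0$ and $a_i(a_1+a_2)=1/c_i$, and our $m_i,\Gamma_i,g_i,F_i^m$ are the $m_i,\Gamma_i,g_i,F_i^*$ of the theorem.

*Step 4. Case* (ii). The rule $\phi_1^*\equiv0$ has error $\pi_1$ against every $F$. Letting $m\to\mu_1$ in (3.1) gives

$$\sup_F\inf_\phi e(\phi,F)\ge\min\Big(\pi_1,\frac{\pi_2}{1+D}\Big)=\pi_1 .$$

Since $\sup\inf\le\inf\sup$, (2.4) follows.

Suppose that $F$ attains the supremum, as it must if it belongs to a saddle point. Taking $\phi_1$ to be the indicator of an arbitrary Borel set $A$, we find $\pi_1F_1(A)\le\pi_2F_2(A)$. Integrating $|x-\mu_2|^2$ then gives $\pi_1\operatorname{tr}\Sigma_1\le\pi_2\operatorname{tr}\Sigma_2$. This fails for large $\Sigma_1$, and the hypothesis of (ii) places no restriction on $\Sigma_1$. ∎

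**4.** Theorem 2 follows from the same construction.

For the equalities in (i), keep the notation of Step 3. Put $\psi(y)=0$ for $y\le-a_2$ and $\psi(y)=\min(1,g_2)$ for $y>-a_2$. The rule $\phi_1^*=\psi(y)$ satisfies $\phi^*_{3-i}\le g_i$, by (3.4) and because $g_1>1$ when $y\le-a_2$. Moreover $\psi$ is a distribution function, so $\phi^*$ is a mixture of the rules $\phi^c\in\Phi_b$ that choose population 1 when $y\ge c$. By Fubini's theorem, for every $F$,

$$\inf_{\phi\in\Phi_0}e(\phi,F)\le\inf_{\phi\in\Phi_b}e(\phi,F)\le\int e(\phi^c,F)\,d\psi(c)=e(\phi^*,F)\le\frac1{t_0}.$$

At $F=F^*$ equality holds throughout, by Theorem 1.

For the strict inequality, let $\phi\in\Phi_0$, and let $H_i$ be the closure of the half space $\{\phi_{3-i}=1\}$. Given $z_i\in H_i$, use the distribution $F_i^m$ of Step 1, with $m$ tending to $z_i$ through the interior of $H_i$. Doing this separately for $i=1,2$ gives

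$$\sup_Fe(\phi,F)\ge w_1(z_1)+w_2(z_2). \tag{4.1}$$

Let $K$ be the union of the segments $[\mu_1,m_0]$ and $[\mu_2,m_0]$, and let $\varepsilon>0$ be the minimum of $\min(w_1,w_2)$ on $K$.

If $\mu_i\in H_i$ for some $i$, then (4.1) gives the lower bound $w_i(\mu_i)\ge\pi_1$. Otherwise the hyperplane $H_1\cap H_2$ separates the means, so it meets $K$ at a point $z$. Since $w_i\ge w_i(m_0)=1/t_0$ on $[\mu_i,m_0]$, the choice $z_1=z_2=z$ gives the lower bound $1/t_0+\varepsilon$. Both bounds exceed $1/t_0$, and neither depends on $\phi$.

In case (ii), fix $\beta\ne0$ and choose population 1 when $\beta'(x-\mu_2)\ge c$, where $c>0$. By Chebyshev's inequality the error is at most $\pi_1+\pi_2\sigma_2(\beta)^2/c^2$ for every $F$. Letting $c\to\infty$ and using (2.4), we obtain

$$\pi_1\le\sup_F\inf_{\phi\in\Phi_0}e(\phi,F)\le\inf_{\phi\in\Phi_0}\sup_Fe(\phi,F)\le\pi_1. \qquad ∎$$

**5.** In [4] the saddle point is found through a duality theorem for moment problems and is then checked by calculations that are not printed there. The authors point out that the check itself needs no duality. Their full account is [5], of which I have seen only the abstract, so the comparison below is with the route described in [4].

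A check that starts from the definition of $b$ must first show that the implicit function $t(x)$ has a maximizer, unique up to scale. It must then derive from maximality the relation

$$d=\frac{s_1\Sigma_1b}{\sigma_1(b)}+\frac{s_2\Sigma_2b}{\sigma_2(b)},$$

without which $F_2^*$ does not have mean $\mu_2$. The simplification here is that both bounds (3.1) and (3.5) hold along the whole curve (3.2), with no reference to an optimum. The relation above then holds by construction, and the maximization of $t(x)$ reduces to one line of Cauchy–Schwarz. The integrals of the $g_i$ are read off at a single point, and case (ii) needs no construction of its own.

The ingredients have earlier sources. The form of the saddle point, including the quadratic majorants, is that of Isii and Taga. The distributions of Step 1 are the kind used to show that the Chebyshev bound of Marshall and Olkin [7] is sharp. The directions in (3.2) are those of Anderson and Bahadur [1], who obtained the minimax linear rule for normal populations by equalizing the two errors within this family. Lanckriet et al. [6] interpret a different minimax problem, for linear rules, as minimizing the larger of two Mahalanobis distances.

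Frigyik and Gupta [3] used a shared atom to bound the maximal Bayes error from below when $p=1$. For equal priors they also located the best atom by a crossing argument. Their two-class bound is the one-dimensional case of the right side of

$$\sup_{F\in\mathcal F}\inf_{\phi\in\Phi}e(\phi,F)=\max_{m\in R^p}\ \min_{i=1,2}\ \frac{\pi_i}{1+(m-\mu_i)'\Sigma_i^{-1}(m-\mu_i)} .$$

Under the assumptions of Section 1, this one formula covers both cases of Theorem 1. Indeed, (3.1) and continuity show that the left side is at least $\min_iw_i(m)$ for every $m$. Equality holds at $m=m_0$ in case (i) and at $m=\mu_1$ in case (ii).
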